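# Hidden Computation and the Limits of Inference for Controlled Epidemics on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watkins, Nowzari and Pappas showed that Bayesian inference of a discrete-time Susceptible-Infected-Susceptible (SIS) epidemic is tractable under every feedback policy if the observed nodes cover the edges of the moralized graph. We bound how far this condition can be relaxed, even for crude estimates judged on average. Take any connected undirected graph with at least one observed node, and any component of $k$ unobserved nodes in its moralization. We show that a feedback policy, choosing rates freely in $[0,1]$, can make these nodes run any program on $k-45$ bits while hiding the bits from the observer. This holds even if no two unobserved nodes are adjacent. Under such a policy, any filter whose mean error beats that of the constant estimate $1/2$ by a fixed margin needs $\Omega(2^k)$ bits of memory. At the horizon used, this is tight up to a factor $O(k)$. We also bound running time, assuming one-way functions, and the healing cost of controllers with limited memory. On sparse random graphs of large mean degree with an observer in the giant component, the vertex cover condition leaves asymptotically as many nodes unobserved as subexponential memory allows, if all policies must be handled.

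## I. Introduction

Feedback control of an epidemic requires an estimate of who is infected, and usually only part of the population can be monitored. The posterior of an $n$-node process lives on $2^n$ states, so it matters which placements of sensors make estimation tractable.

Watkins, Nowzari and Pappas [1] proved that the nodes of an SIS process are conditionally independent, for all sequences of rates, exactly when the observed nodes form a vertex cover of the moralized graph. One number per node then describes the posterior, and they build a rolling horizon controller on it. The condition is expensive: their simulation observes 24 of 30 nodes. They suggest approximate inference as a way to do without it.

Approximate filters are known to succeed under mixing and weak interaction assumptions [2], [3]. In the other direction, approximate inference in Bayesian networks is NP-hard [4], and prediction in hidden Markov models is conditionally hard on average [5]. For epidemics, NP-hardness is known for SIR infection probabilities [6], SIS network reconstruction [7] and sensor selection [8]. Noisy observations can also make curing much slower [9]. These lower bounds use specially chosen instances. They leave open whether a given network, with given sensors, has a small filter that is accurate on the observations that actually occur.

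**Statement of Contributions.** We answer this question for every connected undirected graph and every nonempty observer set, for filters that must work under all feedback policies, as the filter of [1] does. We prove that:

1. every unobserved component of the moralized graph is a computer whose state can be hidden from the sensors (Section III);
2. approximate inference therefore needs memory exponential in the component's size and, for polynomially large components under a cryptographic assumption, superpolynomial time (Section IV);
3. a controller with too little memory can be forced to pay almost the open-loop healing cost (Section V);
4. on sparse random graphs of large mean degree, the vertex cover condition is asymptotically optimal (Section VI).

The memory bound is unconditional and covers randomized, discontinuous and computationally unbounded filters. We know of no earlier lower bound for approximate epidemic inference that holds graph by graph.

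The main obstacle is that two unobserved nodes may interact only through an observed node, whose state is public. We show that a bit can cross such a node with arbitrarily small leakage.

Several ideas come from other fields. The power of OR in private computation is known from [10], and the use of many small steps to reduce information cost from [11]. Preparing a gate in advance and retrying until it fits its inputs is the idea of gate teleportation [12]. We also use the standard three-XOR crossover, the index argument of one-way communication [13], and the relative entropy analysis of [2].

### A. Notation

*Distance* between probability laws means total variation distance. Relative entropy $D(\cdot\|\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are in nats. Pinsker's inequality bounds the distance by $\sqrt{D/2}$. We write $|X|=\sum_vX_v$.

## II. Modeling and Problem Statement

Let $G=(V,E)$ be a connected undirected graph on $n$ nodes. Let $X_v(t)=1$ if $v$ is infected at time $t$, and $X_v(t)=0$ otherwise. The rates $\theta(t)$ consist of healing rates $\delta_v\in[0,1]$ and infection rates $\beta_{uv}=\beta_{vu}\in[0,1]$. Given the present state and rates, nodes update independently, with

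$$\Pr(X_v^+=1)=X_v(1-\delta_v)+(1-X_v)\Big(1-\prod_{u\sim v}(1-\beta_{uv}X_u)\Big).\tag{1}$$

This is the model of [1] with symmetric rates. All nodes are initially infected. Any nonzero state can be driven to this one in $n$ steps.

A nonempty set $\mathcal O\subseteq V$ of *sensors* is observed, giving the history $\mathcal H_t=(X_{\mathcal O}(0),\dots,X_{\mathcal O}(t))$. A *policy* chooses $\theta(t)$ as a deterministic function of $\mathcal H_t$. The quantity to be estimated is $\hat x_i(t|t)=\Pr(X_i(t)=1\mid\mathcal H_t)$.

**Definition 1 (Cluster).** The moralized graph $\operatorname{mor}(G)$ joins nodes at distance one or two in $G$. A *cluster* is a connected component of $\operatorname{mor}(G)-\mathcal O$.

The vertex cover condition says that every cluster is a single node.

**Definition 2 (Filter).** A *$B$-bit filter* for node $i$ has a memory $M_t\in\{0,1\}^B$ and an output $\tilde x_i(t)\in[0,1]$, given by

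$$M_{t+1}=\Phi_t\big(M_t,X_{\mathcal O}(t),\theta(t),X_{\mathcal O}(t+1),\omega\big),\qquad \tilde x_i(t)=\Psi_t\big(M_t,X_{\mathcal O}(t),\omega\big).$$

Here $M_0$ is fixed, $\omega$ is an independent random seed, and the measurable maps $\Phi_t,\Psi_t$ are arbitrary. The *error* at time $t$ is $\mathbb E|\tilde x_i(t)-\hat x_i(t|t)|$.

The constant output $1/2$ has error at most $1/2$. We ask what it costs to do better. In all our lower bounds, the filter may be designed with knowledge of the policy.

## III. Hiding a Computation in the SIS Process

A *program* acts on one-bit registers, initially equal to 1. It is a fixed sequence of instructions of three kinds:

- set a register to 0, flip it, or replace it by a fair coin;
- replace a register $R$ by $R\vee R'$, where $R'$ is another register;
- reveal a register.

These instructions can evaluate any Boolean circuit.

**Theorem 1 (Hidden Computation).** *In the model of Section II, let $C$ be a cluster of $k>45$ nodes, let $P$ be a program with $L\ge1$ instructions on $k-45$ registers, and let $\varepsilon\in(0,1)$. There are a policy, a time $T\le(kL/\varepsilon)^{O(1)}$, a fixed division of $[0,T]$ into $L+1$ segments, and an assignment of the registers to distinct nodes of $C$, with the following properties.*

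*(a) The rates in a segment depend only on the observations in that segment. All sensors are infected at both ends of each segment.*

*(b) The joint law of $\mathcal H_T$ and the assigned nodes at time $T$ is within distance $\varepsilon$ of the following **ideal experiment**. Run $P$ and give each assigned node the final value of its register. Then draw the observations of the segments independently. Segment $j$ has a fixed law, unless instruction $j$ reveals a bit. In that case the bit selects one of two fixed laws with disjoint supports.*

*(c) One chosen register can be assigned to any chosen node of $C$.*

*(d) In time polynomial in $n$, $L$ and $1/\varepsilon$, one can compute the policy and, given the revealed bits, sample the ideal history to within distance $2\varepsilon$.*

Thus the observer learns essentially only what the program reveals. The rest of this section proves the theorem by constructing the required operations in turn.

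### A. Concepts for Private Operations

Two nodes of $C$ are joined by a *direct link* if they are adjacent in $G$. Otherwise they are joined by a *sensor link* if they have a common observed neighbor. These links connect $C$, because a common unobserved neighbor gives two direct links.

Fix a spanning tree $\mathcal T$ of links, and a sensor for each of its sensor links. Different links may share a sensor. In this section, paths, leaves and connected sets refer to $\mathcal T$. A node outside a connected set $W$ is *attached* to $W$ if it has a $\mathcal T$-neighbor in $W$.

The policy designates each node of $C$ as *loaded*, meaning that it holds a bit, or *blank*. A state is *clean* if all blanks and all sensors are infected. A blank may be declared loaded, with value 1, at any time.

Rates not mentioned are zero, so all other nodes keep their states. Equation (1) allows four elementary actions.

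- **Maps.** If $v$ has a $G$-neighbor $z$ known to be infected, then $\delta_v$ and $\beta_{zv}$ apply any stochastic map to $X_v$. In a clean state, such a $z$ exists whenever $v$ has a blank $\mathcal T$-neighbor or a sensor link. We can then flip $v$, randomize it, or *erase* it, which means making it blank.
- **Opening an edge.** One step with $\beta_{uv}=1$ gives both endpoints the value $X_u\vee X_v$.
- **Restoring.** Starting at a blank, we reinfect nearby nodes and sensors by opening one edge at a time. Each opened edge has an endpoint known to be infected, so the observations do not depend on any stored bit.
- **Testing.** Let $u,v$ hold bits $x,y$ and have a link with sensor $s$. Heal $s$, then take one step with $\beta_{us}=\eta$ and $\beta_{vs}=1$. This *$\eta$-test* of $(x,y)$ is *positive* if $s$ becomes infected, which has probability $1-(1-\eta x)(1-y)$. It changes neither bit.

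An *operation* maps the loaded bits $x$, possibly at random, to new loaded bits $x'$ and a public output $o$, which may be empty. A *protocol* is a feedback rule of fixed duration that always leads from a clean state to a clean state. Its *transcript* is its sequence of observations.

**Definition 3 (Private Operation).** A protocol realizes an operation with error $\varepsilon$ if there are laws $Q_o$ on transcripts, with disjoint supports, such that the following holds for every input $x$. The law of the final bits and the transcript is within distance $\varepsilon$ of the law obtained by drawing $(x',o)$ from the operation and then drawing a transcript from $Q_o$. The operation is *private* if, for every $\varepsilon$, it has such a protocol of duration $(k/\varepsilon)^{O(1)}$.

Private operations compose. Suppose a procedure calls at most $N$ of them, choosing each from earlier public outputs. Realize each with error $\varepsilon/N$, and pad with idle steps to a fixed duration. Coupling the calls one at a time shows that, at a cost of $\varepsilon$ in distance, the calls are exact and the transcript is a random function of their public outputs. We therefore treat the calls as exact. Our constructions are nested to bounded depth, so durations remain polynomial.

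For a deterministic operation with empty output, it remains to bound two quantities: the probability of a wrong result, and the distance between the laws of the observed outcomes on any two inputs. Their sum bounds the remaining error, since $Q$ can be taken to be the transcript law on a fixed input.

### B. Constructing the Operations

#### Matching Two Bits

An *$\eta$-match* of $(x,y)$ begins with an $\eta$-test. If it is negative, the outcome is $F_0$. Otherwise, flip both bits, test again, and flip both back. The outcome is $F_1$ if the second test is negative, and *success* if it is positive.

**Lemma 1.** *Let $0<\eta\le1/2$, and let $y$ be a fair coin. Then success implies $y=1-x$, and*

$$\Pr(F_0)=\frac{1-\eta x}{2},\qquad \Pr(F_1)=\frac{1-\eta(1-x)}{2},\qquad \Pr(\text{success})=\frac\eta2.\tag{2}$$

*The relative entropy between these laws for $x=0$ and $x=1$, in either order, is at most $\eta^2$.*

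*Proof.* If $y=0$, the first test is positive with probability $\eta x$, and the second is then surely positive. If $y=1$, the first is surely positive, and the second is positive with probability $\eta(1-x)$. This gives the first two claims. The relative entropy equals $\frac\eta2\ln\frac1{1-\eta}\le\eta^2$. ∎

Success is of first order in $\eta$, while leakage is of second order. Repeating until success therefore leaks only $O(\eta)$.

#### Copying a Bit

**Lemma 2.** *Let $u,v,b$ be a path, with $u$ loaded and $v,b$ blank. Copying the bit of $u$ to $v$ is private. So is moving it, that is, copying it and erasing $u$.*

*Proof.* Let $u$ hold $x$. Suppose first that the link $uv$ is direct. Heal $v$ and open $uv$, which copies $x$. To erase $u$, flip $v$, obtaining $(X_u,X_v)=(x,1-x)$. Then, in a single step, open $uv$ and flip $v$ again. By (1), the result is $(1,x)$. The observations are deterministic.

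Suppose instead that the link has sensor $s$. Randomize $v$ and run an $\eta$-match, using $s$ for the flips. After success, flip $v$, which then holds $x$. After failure, restore $v$ and $s$ from $b$, and try again. In the case $F_1$, the flip of $u$ back to $x$ is postponed until $s$ has been restored.

The expected number of attempts is $2/\eta$. Stop after $\lceil2/\eta^2\rceil$ attempts, so that all of them fail with probability at most $\eta$. By the chain rule, the relative entropy between the outcome sequences for $x=0$ and $x=1$ is at most $(2/\eta)\eta^2=2\eta$. The error is therefore at most $\eta+\sqrt\eta$. For a move, finish by erasing $u$ from $s$. ∎

The next lemma removes the need for a blank beyond the receiving node.

**Lemma 3.** *Let a loaded node $a$ be attached to a connected set $W$ of at least three blanks. Copying its bit to any $v\in W$, with the rest of $W$ left blank, is private.*

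*Proof.* If $v$ is the $\mathcal T$-neighbor of $a$, apply Lemma 2. Otherwise let $u\in W$ precede $v$ on the path from $a$. By Lemma 2, we can copy the bit to the first node of this path and move the copy along to $u$. If $v$ has a second $\mathcal T$-neighbor in $W$, one more move finishes the task.

If it does not, then $u$ has a $\mathcal T$-neighbor $b\in W\setminus\{v\}$. If the link $uv$ is direct, heal $v$, open $uv$, and erase $u$.

If the link has sensor $s$, randomize $v$ and run one $\eta$-match. After success, flip $v$ and erase $u$. After failure, restore $u$, $s$ and $v$ from $b$, and start again from the original bit at $a$. The outcomes have law (2), so the estimates in Lemma 2 apply. ∎

Say that two loaded nodes $p,q$ *face* each other if both are attached to one connected set of at least three blanks. Then any map can be applied to either node. Either can also be overwritten by the other, by erasing it and using Lemma 3. Moreover,

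$$\text{either } X_q\leftarrow X_p\vee X_q \text{ is private, or every } \eta\text{-test of }(X_p,X_q)\text{ is private,}\tag{3}$$

where the result of a test is its public output. To prove (3), copy the bit of $p$ to the $\mathcal T$-neighbor $v$ of $q$ in the blank set. Open the edge if the link $vq$ is direct, and run the test otherwise. Then restore $v$, and the sensor if there is one, from a blank $\mathcal T$-neighbor of $v$.

#### Computing an OR

**Lemma 4.** *Let $q_0,\dots,q_4$ be loaded nodes, with consecutive nodes facing each other. Let $q_0,q_4$ hold $x,x'$. The operation that leaves the five nodes holding $(x,1,x\vee x',1,x')$ is private.*

*Proof.* Apply (3) to the ordered pairs $(q_0,q_1)$, $(q_2,q_3)$ and $(q_4,q_3)$. If OR is available for one of them, bring $x$ and $x'$ to that pair by copying, take the OR, and copy it to $q_2$. Only $q_1,q_2,q_3$ are overwritten. We may therefore assume that all three pairs can be tested.

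Write $y,w,z$ for the bits at $q_1,q_2,q_3$, and let $\eta\le1/2$. An attempt begins with a preparation that does not involve $x$ or $x'$.

1. Set $y=1$ with probability $2\eta/(1+3\eta)$, and $y=0$ otherwise. Copy $y$ to $w$ and $z$.
2. Apply to $w$ the map that fixes 1 and sends 0 to 1 with probability $\eta$.
3. Apply to $z$ the map that sends 1 to a fair coin and sends 0 to 1 with probability $\eta/(1+\eta)$.
4. Run a $1$-test on $(w,z)$. Continue only if it is positive, that is, if $w\vee z=1$.

For each of the four values of $(y,z)$, the probability of obtaining that value and continuing is exactly $\eta/(1+3\eta)$. If we continue and $(y,z)\ne(0,1)$, then $w=1$. If $(y,z)=(0,1)$, then $w=0$ with probability $1-\eta$.

Now flip $y$. The pair $(y,z)$ is uniform, and given any value of it,

$$w=(1-y)\vee(1-z)\quad\text{with probability at least }1-\eta.$$

Run an $\eta^2$-match of $(x,y)$. If it succeeds, run an $\eta$-match of $(x',z)$. After any failure, begin a new attempt. The outcomes of the matches are independent of $w$ given $(y,z)$. Hence, when both succeed, $w=x\vee x'$ with probability at least $1-\eta$.

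Since $y$ and $z$ are independent fair coins, Lemma 1 applies to each match conditionally on all earlier outcomes. The expected numbers of first and second matches are $4/\eta^3$ and $2/\eta$. The relative entropy between the outcome sequences on any two inputs is thus at most

$$\frac4{\eta^3}\,\eta^4+\frac2\eta\,\eta^2=6\eta.$$

An attempt succeeds with probability at least $\eta^4/4$. Stopping after $\lceil4/\eta^5\rceil$ attempts gives error at most $2\eta+\sqrt{3\eta}$. In every case, finish by setting $q_1$ and $q_3$ to 1. ∎

#### Operating on Two Registers

**Lemma 5.** *Let loaded nodes $a,b$ be attached to a connected set $W$ of 45 blanks. Then $X_a\leftarrow X_a\vee X_b$ and the exchange of $X_a$ with $X_b$ are private, with $W$ left blank.*

*Proof.* The subtree $U$ on $W\cup\{a,b\}$ has 46 edges, and $a,b$ are among its leaves.

For the OR, suppose first that $U$ has at least five leaves. Take $q_0=a$, $q_4=b$, and three other leaves as $q_1,q_2,q_3$. They face each other through the remaining nodes.

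Otherwise $U$ is the union of at most three paths from $a$, so some leaf $q_4$ is at least 16 edges from $a$. Copy the bit of $b$ to $q_4$ if $q_4\neq b$. Take $q_0,\dots,q_3$ at positions $0,4,8,12$ on the path from $a$ to $q_4$. In both cases, apply Lemma 4 and copy the result back to $a$.

For the exchange, if $U$ has a third leaf, use it as temporary storage, since the three leaves face one another. Otherwise $U$ is a path from $a$ to $b$. Load the nodes at positions $4,8,\dots,28$, and let $c$ be the one at position 16. Lemma 4 applies between $a$ and $c$, and between $c$ and $b$. Together with flips and copies, it lets us perform

$$X_c\leftarrow X_a,\quad X_c\leftarrow X_c\wedge X_b,\quad X_a\leftarrow X_a\wedge\neg X_c,\quad X_c\leftarrow\neg X_c\wedge X_b,\quad X_a\leftarrow X_a\vee X_c.$$

The effect is $X_a\leftarrow X_a\oplus X_b$. The same works with $a$ and $b$ interchanged, and three alternating XORs exchange the bits.

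Every auxiliary node has a blank $\mathcal T$-neighbor, and is erased at the end. ∎

#### Running the Program

*Proof of Theorem 1.* Maintain a connected *workspace* $W$ of 45 blanks. The other $k-45$ nodes hold the registers.

Let $a$ be attached to $W$, and choose a leaf $v\ne a$ of the subtree on $W\cup\{a\}$. A *shift at $a$* copies the bit of $a$ to $v$ and erases $a$. The new workspace $(W\cup\{a\})\setminus\{v\}$ is connected, and the displaced register is attached to it.

To bring the workspace one step closer to a node $z$, shift at the first node $a$ outside $W$ on the path to $z$. To *carry* an attached register along, first exchange it into $a$ by Lemma 5, unless it is already there. It is then still attached after the shift.

For an instruction on a register $R$, first shift until $R$ is attached. A one-register map can then be applied directly. For $R\leftarrow R\vee R'$, carry $R$ until $R'$ is also attached, and use Lemma 5.

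To reveal $R$, note that some $z\in C$ has an observed neighbor $s$, because $G$ is connected and $\mathcal O\neq\emptyset$. Carry $R$ until $z\in W$, and copy $R$ to $z$. Heal $s$ and open $zs$, so that $s$ displays the bit. Then restore $z$ and $s$.

The last segment carries the chosen register until the chosen node lies in $W$, and copies it there. This gives (c).

Each segment consists of $O(k)$ private operations, and all register positions depend only on the program. Realizing each segment with error $\varepsilon/(L+1)$ gives (a) and (b).

The protocols are explicit and can use rational rates. To sample a segment, simulate its protocol from a fixed clean state, with the revealed register, if there is one, set to the required bit. By Definition 3, the result is within $\varepsilon/(L+1)$ of the ideal law. Allowing another $\varepsilon$ for finite precision gives (d). ∎

## IV. Inference of the Conditional SIS Process

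### A. Memory

**Theorem 2 (Memory of Approximate Inference).** *In the model of Section II, let node $i$ lie in a cluster of $k$ nodes, and let $0<\gamma<1/2$.*

*(a) For every integer $1\le B\le\gamma^22^{k-50}$, there are a policy and a time $T\le(kB/\gamma)^{O(1)}$ at which every $B$-bit filter for $i$ has error at least $1/2-\gamma$.*

*(b) For every $T\geq1$, some filter with $2^k\lceil\log_2(T2^k/\gamma^2)\rceil$ bits has error at most $\gamma$ at all times $t\le T$, under every policy.*

For fixed $\gamma$ and the largest $B$ in (a), we have $T=2^{O(k)}$, so the bounds differ by a factor $O(k)$. Clusters of size $O(\log n)$ can be tracked with polynomial memory over polynomial horizons. If $k/\log n\to\infty$, every polynomial memory bound is defeated within a polynomial horizon.

The lower bound uses the following *table program*. It has an $m$-bit address $A$, an $\ell$-bit value $J$, and two scratch registers $S,R$.

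- **Writing.** Draw $A$ uniformly and set $J=0$. For each $a\in\{0,1\}^m$, compute $S=\mathbf 1[A=a]$. Then, for each $j\le\ell$, draw a fair coin $R$, reveal it, and set $J_j\leftarrow J_j\vee(R\wedge S)$.
- **Reading.** Reveal $A$.

Let $Z_a$ be the $\ell$ coins revealed for address $a$. The program ends with $J=Z_A$, which the revealed bits determine. The filter, however, learns which entry matters only after the whole table has gone by.

**Lemma 6.** *Consider the ideal experiment for the table program, followed by any instructions that reveal nothing. Let $M$ be the memory of a $B$-bit filter at the end of writing. Let $Y$ consist of $M$, $\omega$ and all later observations. Then $(J,Y)$ is within distance $\sqrt{B2^{-m}}$ of a pair in which $J$ is uniform and independent of $Y$.*

*Proof.* The address $A$ is independent of $(Z,M,\omega)$, and the later observations are generated from $A$ with fresh randomness. The entries $Z_a$ are uniform, mutually independent, and independent of $\omega$. Hence

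$$I(J;Y)\le I(Z_A;M,\omega,A)=2^{-m}\sum_aI(Z_a;M,\omega)\le2^{-m}I(Z;M,\omega)\le2^{-m}B\ln2.$$

Apply Pinsker's inequality. ∎

By Theorem 1(a), every later output of the filter is a function of $Y$.

We also use the following fact. If some function of $\mathcal H_T$ equals $X_i(T)$ with probability at least $1-\varepsilon$, then, writing $p=\hat x_i(T|T)$,

$$\mathbb E|p-X_i(T)|=2\,\mathbb E[p(1-p)]\le2\,\mathbb E\min(p,1-p)\le2\varepsilon.\tag{4}$$

*Proof of Theorem 2(a).* Take $\ell=1$ and $m=\lceil\log_2(4B/\gamma^2)\rceil\le k-48$. The table program uses $m+3\le k-45$ registers and $O(m2^m)$ instructions. Apply Theorem 1 with $\varepsilon=\gamma/6$, assigning $J$ to node $i$.

An estimate in $[0,1]$ that is independent of a fair bit differs from it by $1/2$ on average. Lemma 6 and Theorem 1(b) therefore give

$$\mathbb E|\tilde x_i(T)-X_i(T)|\ge\tfrac12-\tfrac\gamma2-\varepsilon.$$

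In the ideal experiment the history determines $J$, so (4) applies to the real process. By the triangle inequality, the error is at least $\frac12-\frac\gamma2-3\varepsilon=\frac12-\gamma$. ∎

*Proof of Theorem 2(b).* Let $C$ be the cluster and $\partial C$ its set of observed neighbors. The probability of a trajectory is a product of the one-node transition probabilities given by (1). Fix the observations, and hence the rates. The factors of nodes in $C\cup\partial C$ involve no unobserved node outside $C$, and the other factors involve no node of $C$.

The posterior $p_t$ of $X_C(t)$ therefore has its own recursion. Apply the transition kernel from $X_C(t)$ to $X_{C\cup\partial C}(t+1)$, which is determined by $X_{\mathcal O}(t)$ and $\theta(t)$. Then condition on $X_{\partial C}(t+1)$.

The filter starts from $\mu_0=p_0$ and applies this recursion to $\mu_t$, obtaining $\mu'$. With $N=\lceil T2^k/\gamma^2\rceil$, it stores the $2^k$ integers $\max(1,\lceil N\mu'(x)\rceil)\in\{1,\dots,N\}$. Let $\mu_{t+1}$ be their normalization. It is positive, so the next update is almost surely defined. It also satisfies $\mu_{t+1}\ge\mu'/(1+2^k/N)$.

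Data processing and the chain rule give $\mathbb E\,D(p_{t+1}\|\mu')\le\mathbb E\,D(p_t\|\mu_t)$. Rounding adds at most $2^k/N$. Thus $\mathbb E\,D(p_t\|\mu_t)\le\gamma^2$ for $t\le T$. By the inequalities of Pinsker and Jensen, the marginal of $\mu_t$ at $i$ has error at most $\gamma$. ∎

### B. Running Time

An estimator could avoid Theorem 2 by storing the whole history. The next result covers that case.

**Theorem 3 (Time of Approximate Inference).** *Assume that one-way functions secure against polynomial-size circuits exist, and fix $\alpha>0$. Take any sequence of $n$-node instances of the model of Section II, each with a node $i$ in a cluster of at least $n^\alpha$ nodes. There are efficiently computable policies and times $T=n^{O(1)}$ such that every polynomial-size circuit family, given all observations and rates, estimates $\hat x_i(T|T)$ with error at least $1/2-o(1)$.*

*Proof.* By [14], the assumption gives polynomial-time maps $g:\{0,1\}^m\to\{0,1\}^{2m}$ whose outputs on uniform seeds are indistinguishable from uniform by polynomial-size circuits. Choose $m=n^{\Omega(1)}$ small enough that the following program fits in the cluster.

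Draw a fair bit $J$, a uniform seed $\sigma$, and a uniform string $U\in\{0,1\}^{2m}$. Reveal $Y=g(\sigma)$ if $J=1$, and $Y=U$ if $J=0$, making the selection with a fixed circuit. Apply Theorem 1 with $\varepsilon=1/n$, assigning $J$ to $i$.

Except with probability $2^{-m}$, we have $J=1$ exactly when $Y$ is in the range of $g$. By (4), $\mathbb E|\hat x_i(T|T)-X_i(T)|=o(1)$.

Suppose an estimator has error at most $1/2-\gamma$ for a fixed $\gamma>0$ and infinitely many $n$. In the ideal experiment, it then satisfies $\mathbb E|\tilde x_i-J|\le1/2-\gamma+o(1)$. Equivalently,

$$\mathbb E[\tilde x_i\mid J=1]-\mathbb E[\tilde x_i\mid J=0]\ge2\gamma-o(1).$$

Given $Y$, sample a history by Theorem 1(d), run the estimator, and accept with probability $\tilde x_i$. This distinguishes $g(\sigma)$ from $U$, a contradiction. ∎

## V. Rolling Horizon Control with Bounded Memory

A controller need not compute posteriors, so control requires its own bound. Consider the one-step problem of [1] with linear healing costs, zero edge costs, and decay rate $r\in(0,1)$:

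$$\text{minimize }\sum_v\delta_v(T)\quad\text{subject to}\quad\mathbb E\big[|X(T+1)|\,\big|\,\mathcal H_T\big]\le r\,\mathbb E\big[|X(T)|\,\big|\,\mathcal H_T\big].\tag{5}$$

A *$B$-bit controller* is a $B$-bit filter whose output is a vector of rates. It monitors the process under a given policy and takes over at time $T$.

**Theorem 4 (Cost of Bounded Memory).** *In the model of Section II, suppose some cluster has $k\ge110$ nodes. Let $q$ be the power of two in $(k/4,k/2]$, and let $\gamma\in(0,1)$. There are a time $T\le(2^k/(r\gamma))^{O(1)}$ and a policy up to that time such that:*

*(a) a fixed action of cost $(1-r)q$ is always feasible for (5);*

*(b) the optimal value of (5) has expectation at most $1+\gamma$;*

*(c) if $B\le\gamma^22^{k-50}/k$, every $B$-bit controller satisfying even the averaged constraint $\mathbb E|X(T+1)|\le r\,\mathbb E|X(T)|$ has expected cost at least $(1-r-\gamma)q$.*

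*Proof.* Run the table program with $\ell=\log_2q$ and $m=k-47-\ell\ge q$. Then overwrite $q$ address registers by the indicators $\mathbf 1[J=j]$, and call their assigned nodes *targets*. Apply Theorem 1 with $\varepsilon=r\gamma/(2q^2)$. Add one step that heals every node except the targets. In the ideal experiment, only target $J$ is now infected.

(a) Set all infection rates to zero, and give each target healing rate $1-r$.

(b) The history names a target, $Z_A$. Let $\xi$ be the conditional probability that the infected set is not exactly this target, so that $\mathbb E\xi\le\varepsilon$. Healing this target with rate 1, with all other rates zero, is feasible whenever $q\xi\le r(1-\xi)$. This holds if $\xi\le r/(2q)$. Otherwise use (a). By Markov's inequality, the expected cost is at most $1+2q^2\varepsilon/r=1+\gamma$.

(c) The averaged constraint implies

$$\mathbb E\sum_vX_v(T)\delta_v\ge(1-r)\,\mathbb E|X(T)|\ge(1-r)(1-\varepsilon).$$

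Let $\bar\delta$ be the mean healing rate of the targets. In the ideal experiment, the left side is $\mathbb E\delta_J$. Since $B2^{-m}\le\gamma^2/16$, Lemma 6 bounds this by $\mathbb E\bar\delta+\gamma/4$.

Passing between the ideal and real laws changes the left side by at most $q\varepsilon$, and $\mathbb E\bar\delta$ by at most $\varepsilon$. In the real process, therefore,

$$\mathbb E\bar\delta\ge1-r-\gamma/4-(q+2)\varepsilon\ge1-r-\gamma.$$

The cost is at least $q\bar\delta$. ∎

## VI. Examples

The loss of one sensor can make the bounds exponential. Join a hub to many legs of length two. The hub and its neighbors form a vertex cover of the moralized graph, so the filter of [1] applies. Without the sensor at the hub, there is a cluster of $(n+1)/2$ nodes, no two of which are adjacent.

Small treewidth does not help either. A path with every second node observed has a cluster of at least $(n-1)/2$ nodes.

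The simulation in [1] uses a random graph. For sparse undirected random graphs, we can compare the vertex cover condition with all alternatives. The first-moment argument below is analogous to the one for breaking a random graph into small components [15].

**Theorem 5 (Observer Sets in Random Graphs).** *Fix $\varepsilon\in(0,1)$ and a sufficiently large constant $d$. There is $\kappa>0$ such that $G(n,d/n)$ has the following properties with probability tending to one.*

*(a) Some vertex cover of $\operatorname{mor}(G)$ leaves at least $(4-\varepsilon)n\ln d/d^2$ nodes unobserved.*

*(b) Every observer set leaving at least $(4+\varepsilon)n\ln d/d^2$ nodes unobserved has a cluster of at least $\kappa n$ nodes. If the giant component contains a sensor, Theorems 2–4 apply to it with $k\ge\kappa n$.*

*Proof.* Part (a) is due to Atkinson and Frieze [16]. They show that, with probability tending to one, the largest set of nodes at pairwise distance greater than two has size $(4+o_d(1))n\ln d/d^2$.

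For (b), put $p=d/n$, $h=\lceil(4+\varepsilon)n\ln d/d^2\rceil$ and $\rho=\varepsilon/20$. Suppose a set $S$ of $h$ nodes induces only components of size at most $\rho h$ in $\operatorname{mor}(G)$. Group these components into at most $c=\lceil1/\rho\rceil+1$ classes, each of size at most $2\rho h$. No node outside $S$ has neighbors in two different classes.

There are at most $(ecn/h)^h$ choices of $S$ and its classes. Fix one. A given node outside $S$ has exactly two neighbors in $S$, lying in different classes, with probability at least

$$\pi=\tfrac12(1-2\rho)h^2p^2(1-hp).$$

These events are independent for the $n-h$ outside nodes. The probability that some such $S$ exists is thus at most $(ecn/h)^he^{-(n-h)\pi}$. For large $n$, the logarithm of this bound divided by $h$ is

$$\big[2-(1-2\rho)(2+\varepsilon/2)+o_d(1)\big]\ln d\le-\frac\varepsilon5\ln d.$$

So, with probability tending to one, every set of $h$ nodes induces a component of more than $\rho h$ nodes. Such a component has linear size, so it lies in the giant component of $G$. ∎

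## VII. Summary and Future Work

On connected undirected graphs, and for filters that must handle every feedback policy, the condition of [1] can be relaxed from clusters of size one to clusters of size $O(\log n)$. With polynomial memory it can be relaxed no further, even if only a crude estimate is required on average.

Our lower bounds use policies designed to make inference hard, with time-varying rates that include 0 and 1. They make no claim about constant rates, rates bounded away from 0 and 1, or a controller that acts from time zero and keeps its own posterior simple. The constant 45 is not optimized, so the bounds are informative only for large clusters. It would be useful to know the corresponding bound for directed graphs, and whether feedback is necessary when no two unobserved nodes are adjacent.
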